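\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mch}{\mathcal{H}}
\newcommand{\mcx}{\mathcal{X}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\sig}{\textnormal{Sig}}
\newcommand{\Erel}{\mathcal{E}_{\textnormal{rel}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{An elementary proof of the finite-sample guarantees for signature kernel ridge regression}
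\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridge regression with the signature kernel estimates the conditional expectation of a response given a path. Bayer and Kellermann showed that, for targets in the reproducing kernel Hilbert space, its excess risk is of order $N^{-1/2}$ with high probability, even if the kernel and the noise have only finitely many moments. We give a short proof from first principles. Testing the normal equations against the estimation error bounds the risk by two sample means. Expanding a square then gives one exponential inequality that controls these means for both light and heavy tails. No operator is inverted, and neither spectral theory nor a concentration theorem is invoked. We recover the finite-sample theorems at full strength, with explicit constants, and the consistency theorems without their extra integrability hypothesis.
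\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

The signature $\sig(\bx)$ encodes a path $\bx$ by its iterated integrals. Taking inner products of signatures gives the \emph{signature kernel} \cite{KO19}, which makes kernel methods available for path-valued data. This kernel is unbounded, and for Brownian paths it has no exponential moments \cite[Section 3.3]{BK26}. Most of the statistical theory of kernel methods therefore does not apply to it.

We study the \emph{regression problem} of estimating $f^\ast(\bx)=\E[Y\mid X=\bx]$ from $N$ independent copies $(X_i,Y_i)$ of a random path $X$ and a real response $Y$. With $\mch$ the reproducing kernel Hilbert space (RKHS) and $\lambda>0$, the ridge estimator is
\begin{equation}\label{eq:estimator}
f_N^\lambda\coloneqq\operatorname*{arg\,min}_{f\in\mch}\Big\{\frac1N\sum_{i=1}^N(Y_i-f(X_i))^2+\lambda\|f\|_\mch^2\Big\}.
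\end{equation}
Its quality is measured by the \emph{excess risk}, which for a fixed function $f$ is
\[
\Erel[f]\coloneqq\E(Y-f(X))^2-\E(Y-f^\ast(X))^2=\E(f(X)-f^\ast(X))^2.
\]

Bayer and Kellermann \cite{BK26} proved high-probability bounds on $\Erel[f_N^\lambda]$ by adapting the operator method of \cite{CD07}. They use the spectral theorem, two Neumann series and three random variables that depend on $\lambda$. They also import two concentration theorems in Hilbert space: a Bernstein inequality from \cite{Yur95} and a Fuk--Nagaev inequality from \cite{MMMG25}. The latter work treats heavy-tailed noise for bounded kernels. An elementary analysis of ridge regression is given in \cite{MR22}, but it requires bounded features and yields bounds in expectation.

The concentration theorems carry a substantial part of the work. The usual route, due to Pinelis \cite{Pin94}, estimates the second derivative of $\cosh\|x\|$. In \cite{MF25}, a Fuk--Nagaev inequality is derived from it by approximating with a truncated process and optimizing with quantile functions and inverse Legendre transforms. Other approaches to vector-valued tail bounds use regret inequalities \cite{RS15} or comparison with Rademacher sums \cite{JS26}.

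In this note, two short computations replace both the operator method and the imported theorems. The first (Theorem~\ref{thm:deterministic}) is deterministic. If $f^\ast\in\mch$, then
\begin{equation}\label{eq:intro}
\Erel[f_N^\lambda]\le\lambda\|f^\ast\|_\mch^2+\frac{2\rho^2}{\lambda}\qquad\text{whenever }\lambda\ge2\delta,
\end{equation}
where $\delta$ and $\rho$ are the norms of two centered sample means. The second (Lemma~\ref{lem:exponential}) bounds such norms by following $\sqrt{1+\theta^2\|S_n\|^2}$ along the partial sums $S_n$. The drift of this quantity is found by expanding its square. Large summands can then simply be discarded, with no recentering and no truncation error to estimate. Writing $\eta$ for the failure probability, we obtain the main results of \cite{BK26} as follows.

\paragraph{Light tails.} Under Bernstein conditions, the excess risk is at most a constant times $\sqrt{\log(6/\eta)/N}$. Theorem~\ref{thm:light} contains \cite[Theorems 17 and 19]{BK26}, with smaller numerical constants.

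\paragraph{Heavy tails.} The same rate holds under finitely many moments, once $N$ exceeds a threshold depending on $\eta$. Theorem~\ref{thm:heavy} contains \cite[Theorems 23 and 24]{BK26}, with the same threshold and with explicit constants. Here and in the light-tailed case, one event serves for all admissible $\lambda$, so $\lambda$ may depend on the data.

\paragraph{Robust signatures.} For the bounded kernel of \cite{CO22}, Theorem~\ref{thm:robust} contains \cite[Theorem 32]{BK26}.

\medskip
The identity behind \eqref{eq:intro} also gives consistency when $f^\ast\notin\mch$, see Theorem~\ref{thm:consistency}.

Several ingredients have earlier sources. Separating a deterministic estimate from two noise levels that do not depend on $\lambda$ goes back to \cite{DV+05}; see also \cite{BPR07}. The difference of the two normal equations is used in \cite{SZ07}, and testing it against the error is the energy argument known from Strang's lemma \cite{Str72}. Without truncation, Lemma~\ref{lem:exponential} is the inequality of \cite[Theorem 3.1]{Pin94}, with $e$ in place of the factor $2$. Discarding large summands in a Chernoff bound is the method of \cite{FN71}, and exponentials of $\sqrt{1+\|x\|^2}$ are familiar Lyapunov functions, see, e.g., \cite{DM17}. The contribution of this note is the short proof of Lemma~\ref{lem:exponential} with the truncation built in, and the resulting self-contained derivation of the guarantees.

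\section{The signature kernel and ridge regression}
\label{sec:setting}

This section fixes the notation. Section~\ref{sec:kernel} isolates the properties of the signature kernel that we need, and Section~\ref{sec:ridge} records the normal equations.

\subsection{The kernel and its RKHS}
\label{sec:kernel}

In \cite{BK26}, the input space $\mcx$ consists of time-augmented geometric rough paths, possibly stopped. Their signatures lie in the separable Hilbert space of square-summable tensor series, and $k(\bx,\bx')=\langle\sig(\bx),\sig(\bx')\rangle$. The RKHS consists of the continuous linear functionals of the signature \cite[Theorem 4.21]{SC08}.

We use only that $\mch$ is a separable RKHS of measurable functions on a measurable space $\mcx$, and from now on $\mch$ is any such space. Weighted, truncated and robust signature kernels are thus included. We write $k_\bx=k(\bx,\cdot)$, so that $f(\bx)=\langle f,k_\bx\rangle_\mch$, and set
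\[
K\coloneqq k(X,X)=\|k_X\|_\mch^2,\qquad \eps\coloneqq Y-f^\ast(X),\qquad \eps_i\coloneqq Y_i-f^\ast(X_i).
\]
The following is assumed throughout. It holds in each of the three settings of \cite{BK26}.

\begin{assumption}\label{ass:basic}
The expectations $\E Y^2$, $\E K^2$ and $\E[\eps^2K]$ are finite.
\end{assumption}

\subsection{The normal equations}
\label{sec:ridge}

Let $\nu$ be the law of $X$. We use the bilinear forms
\[
\langle f,g\rangle_\nu\coloneqq\int fg\,\mathrm d\nu,\qquad
\langle f,g\rangle_N\coloneqq\frac1N\sum_{i=1}^Nf(X_i)g(X_i),
\]
their seminorms, and the notation $\langle\eps,g\rangle_N\coloneqq\frac1N\sum_i\eps_ig(X_i)$. In particular, $\Erel[f]=\|f-f^\ast\|_\nu^2$.

Let $f^\lambda$ minimize $\E(Y-f(X))^2+\lambda\|f\|_\mch^2$ over $\mch$. This objective and the one in \eqref{eq:estimator} are continuous, strongly convex quadratics. Their unique minimizers satisfy, for all $h\in\mch$,
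\begin{align}
\lambda\langle f^\lambda,h\rangle_\mch&=\langle f^\ast-f^\lambda,h\rangle_\nu,\label{eq:normal-pop}\\
\lambda\langle f_N^\lambda,h\rangle_\mch&=\langle f^\ast-f_N^\lambda,h\rangle_N+\langle\eps,h\rangle_N.\label{eq:normal-emp}
\end{align}

\section{Guarantees for the excess risk}
\label{sec:guarantees}

We state the results here and prove them in Appendix~\ref{sec:proofs}. The sample enters through the centered random vectors
\[
\zeta\coloneqq k_X\otimes k_X-\E[k_X\otimes k_X]\in\mch\otimes\mch,\qquad \xi\coloneqq\eps\,k_X\in\mch,
\]
where $\otimes$ is the Hilbert tensor product. Since $\|k_X\otimes k_X\|=K$, the inequalities of Minkowski and Jensen give, for $p\ge1$,
\begin{equation}\label{eq:moments}
\E\|\zeta\|^p\le2^p\,\E K^p,\qquad\text{while}\qquad \E\|\xi\|^p=\E[|\eps|^pK^{p/2}].
\end{equation}
Let $\zeta_i,\xi_i$ be the copies built from $(X_i,Y_i)$, and put
\[
\delta\coloneqq\Big\|\frac1N\sum_{i=1}^N\zeta_i\Big\|,\qquad\rho\coloneqq\Big\|\frac1N\sum_{i=1}^N\xi_i\Big\|.
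\]
Pairing the first mean with $g\otimes h$ and the second with $h$ shows that, for all $g,h\in\mch$,
\begin{equation}\label{eq:cs}
|\langle g,h\rangle_N-\langle g,h\rangle_\nu|\le\delta\|g\|_\mch\|h\|_\mch,\qquad|\langle\eps,h\rangle_N|\le\rho\|h\|_\mch.
\end{equation}
Finally, we fix $\eta\in(0,1]$ and abbreviate
\[
\ell\coloneqq\log(6/\eta),\qquad s\coloneqq\sqrt{\ell/N}.
\]

\subsection{Deterministic error analysis}
\label{sec:deterministic}

If $f^\ast$ has a version in $\mch$, we write $f^\ast\in\mch$, choose the version of least norm, and set
\[
R\coloneqq\|f^\ast\|_\mch,\qquad\mcA(\lambda)\coloneqq\|f^\lambda-f^\ast\|_\nu^2,\qquad\mcB(\lambda)\coloneqq\|f^\lambda-f^\ast\|_\mch^2.
\]
Some choices of $\lambda$ below involve $1/R$. For $R=0$ they are read as $\lambda=\infty$ and $f_N^\lambda=0$, as in \cite{BK26}, and there is nothing to prove.

\begin{theorem}\label{thm:deterministic}
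Let $f^\ast\in\mch$. For every sample and every $\lambda>0$ with $\lambda\ge2\delta$,
\begin{equation}\label{eq:deterministic}
\Erel[f_N^\lambda]\le2\mcA(\lambda)+\frac2\lambda\big(\rho^2+\delta^2\mcB(\lambda)\big)\le\lambda R^2+\frac{2\rho^2}{\lambda}.
\end{equation}
\end{theorem}

Each finite-sample result below is obtained by inserting bounds on $\delta$ and $\rho$ into \eqref{eq:deterministic}.

\subsection{Finite-sample bounds for light tails}
\label{sec:light}

We begin with the hypotheses of \cite[Assumption 14]{BK26}.

\begin{assumption}\label{ass:light}
There are $C,\Sigma,M>0$ such that, for all integers $j\ge2$,
\[
\E K^j\le j!\,C^j,\qquad\E[|\eps|^j\mid X]\le\tfrac12(j/2)!\,\Sigma^2M^{j-2}\quad\text{a.s.},
\]
where $(j/2)!=\Gamma(j/2+1)$.
\end{assumption}

\begin{theorem}\label{thm:light}
Suppose that Assumption~\ref{ass:light} holds, $f^\ast\in\mch$ and $N\ge\ell$. Put $v\coloneqq(\Sigma^2+M^2s^2)^{1/2}$. On an event of probability at least $1-\eta$, both of the following hold.
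\begin{enumerate}
\item[(i)] For all $\lambda\ge12Cs$,
\[
\Erel[f_N^\lambda]\le2\mcA(\lambda)+\frac{Cs^2}{\lambda}\big(6v^2+72C\mcB(\lambda)\big).
\]
\item[(ii)] For $\lambda_N\coloneqq s\,(6\sqrt C\,v/R+17C)$,
\[
\Erel[f_N^{\lambda_N}]\le\sqrt{\frac{\log(6/\eta)}{N}}\,\sqrt C\,R\,\big(7v+17\sqrt C\,R\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In this notation, \cite[Theorem 17]{BK26} takes $N\ge\ell$ and a fixed $\lambda\ge\sqrt{272}\,Cs$, and its bound is
\[
3\mcA(\lambda)+\frac{Cs^2}{\lambda}\big(96v^2+(108+96s^2)C\mcB(\lambda)\big).
\]
It thus follows from (i). Replacing both $7$ and $17$ by $63$ in the bound of (ii) gives \cite[Theorem 19]{BK26}.
\end{remark}

\subsection{Finite-sample bounds for heavy tails}
\label{sec:heavy}

We now require moments of a single order only.

\begin{assumption}\label{ass:heavy}
There are real numbers $m>2$ and $a,b>0$ such that
\[
\E K^m\le a^m,\qquad\E[|\eps|^mK^{m/2}]\le b^m.
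\]
\end{assumption}

In \cite[Assumption 22]{BK26}, $m\ge3$ is an integer, $\E K^m\le C_m$ and $\E[|\eps|^m\mid X]\le D_m$. This implies Assumption~\ref{ass:heavy} with $a^m=C_m$ and $b^m=D_m\sqrt{C_m}$. The role of $s$ is now played by
\begin{equation}\label{eq:r}
r\coloneqq\max\Big\{s,\ \Big(\frac{6}{\eta N^{m-1}}\Big)^{1/m}\Big\}.
\end{equation}

\begin{theorem}\label{thm:heavy}
Suppose that Assumption~\ref{ass:heavy} holds and $f^\ast\in\mch$. On an event of probability at least $1-\eta$, both of the following hold.
\begin{enumerate}
\item[(i)] For all $\lambda\ge12mar$,
\[
\Erel[f_N^\lambda]\le2\mcA(\lambda)+\frac{18m^2r^2}{\lambda}\big(b^2+4a^2\mcB(\lambda)\big).
\]
\item[(ii)] If $N\ge(\eta/3)^{-2/(m-2)}\ell^{-m/(m-2)}$, then for all $\gamma\ge24ma$ and $\lambda_N\coloneqq\gamma s$,
\[
\Erel[f_N^{\lambda_N}]\le\sqrt{\frac{\log(6/\eta)}{N}}\,\Big(\gamma R^2+\frac{36m^2b^2}{\gamma}\Big).
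\]
\end{enumerate}
\end{theorem}

\begin{remark}
Theorems 23 and 24 of \cite{BK26} involve unspecified constants $c_1,C_m',C_m'',C_m'''$. Both follow with
\begin{gather*}
c_1=1,\qquad C_m'=\max\{2,\,72m^2b^2,\,288m^2a^2\},\\
C_m''=24ma,\qquad C_m'''=\max\{1,\,36m^2b^2\}.
\end{gather*}
To see this, let $r_0=\max\{s,(\eta N^{m-1})^{-1/m}\}$, so that $r\le2r_0$ for $m\ge3$. The hypothesis of their Theorem 23 implies $\lambda\ge C_m''r_0\ge12mar$. Part (i) then gives its conclusion,
\[
\Erel[f_N^\lambda]\le C_m'\big(\mcA(\lambda)+(1+\mcB(\lambda))\,r_0^2/\lambda\big).
\]
Their Theorem 24 has the threshold on $N$ in (ii) and takes $\gamma=\max\{C_m'',(1+R^{-2})^{1/2}\}$. Its bound, $C_m'''s\,(\gamma R^2+(1+R^2)/C_m'')$, is at least the one in (ii).
\end{remark}

For consistency, Assumption~\ref{ass:basic} is the only moment condition needed.

\begin{theorem}\label{thm:consistency}
Let $f^\ast$ lie in the closure of $\mch$ in $L^2(\nu)$. If $\lambda_N\to0$ and $N\lambda_N^2\to\infty$, then $\Erel[f_N^{\lambda_N}]\to0$ in probability.
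\end{theorem}

\begin{remark}
This contains \cite[Theorems 20, 26 and 34]{BK26}, where $\mch$ is assumed to be dense. Those results also require $f^\lambda-f^\ast$ to stay bounded in $L^6(\nu)$ as $\lambda\to0$, or in $L^3(\nu)$ for the robust kernel. That hypothesis can be dropped.
\end{remark}

\subsection{An exponential inequality in Hilbert space}
\label{sec:concentration}

Let $Z,Z_1,\dots,Z_N$ be i.i.d.\ centered, square-integrable random vectors in a real separable Hilbert space, and let $S_N=Z_1+\dots+Z_N$. Put $\chi(z)\coloneqq e^z-1-z-z^2/2$. This function is nondecreasing on $\R$, because $e^z\ge1+z$.

\begin{lemma}\label{lem:exponential}
For $\theta,t>0$ and $u\in(0,\infty]$, set $U\coloneqq\theta\|Z\|$ and $q\coloneqq\E[U^2/2+\chi(U)\one_{U\le u}]$. Then
\[
\Prob\big(\theta\|S_N\|>Nq+t\big)\le e^{1-t}+N\,\Prob(U>u).
\]
\end{lemma}

Two choices of the parameters give the bounds of Bernstein and Fuk--Nagaev type that we need.

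\begin{corollary}\label{cor:concentration}
Each of the following bounds holds with probability at least $1-\eta/2$.
\begin{enumerate}
\item[(i)] If $\sigma,L>0$ and $\E\|Z\|^j\le\frac12j!\,\sigma^2L^{j-2}$ for all integers $j\ge2$, then $\|S_N\|/N\le\sqrt2\,\sigma s+Ls^2$.
\item[(ii)] If $m\ge2$, $\beta>0$ and $\E\|Z\|^m\le\beta^m$, then $\|S_N\|/N\le3m\beta r$, with $r$ as in \eqref{eq:r}.
\end{enumerate}
\end{corollary}

\begin{remark}
Bounds of both types are known. In particular, \cite{MF25} gives a finer version of (ii), which separates the variance from the $m$-th moment and covers martingales in smooth Banach spaces. The results above do not need these refinements.
\end{remark}

\section{The robust signature kernel}
\label{sec:robust}

The robust signature \cite{CO22} rescales each path so that its signature lies in a fixed ball. Only the boundedness of the resulting kernel matters here. We keep the previous notation for this kernel and write $\tau\coloneqq\E K>0$.

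\begin{assumption}\label{ass:robust}
There are $\kappa,\Sigma,M>0$ such that, almost surely, $K\le\kappa$ and $\E[|\eps|^j\mid X]\le\frac12j!\,\Sigma^2M^{j-2}$ for all integers $j\ge2$.
\end{assumption}

\begin{theorem}\label{thm:robust}
Suppose that Assumption~\ref{ass:robust} holds, $f^\ast\in\mch$ and $N\ge308\,\ell\kappa/\tau$. Put
\[
w\coloneqq\Big(\Sigma^2+\frac{M^2}{308}\Big)^{1/2},\qquad\lambda_N\coloneqq\sqrt{\frac\tau N}\,\max\Big\{\frac wR,\ \ell\sqrt{192\kappa}\Big\}.
\]
Then $\Erel[f_N^{\lambda_N}]\le7\ell\,\lambda_NR^2$ with probability at least $1-\eta$.
\end{theorem}

\begin{remark}
This is the choice of $\lambda_N$ in \cite[Theorem 32]{BK26}, and the bound stated there is at least $192\ell^2\lambda_NR^2$. The hypothesis there implies $N\ge192\ell^2\kappa\tau/\|\mathcal T\|^2$, where $\mathcal T=\E[k_X\otimes k_X]$ is the covariance operator. Its trace is $\tau$, so $\|\mathcal T\|\le\tau$. As $192\ell\ge308$, our condition on $N$ follows.
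\end{remark}

\appendix
\section{Appendix: proofs}
\label{sec:proofs}

The two main computations are in Sections~\ref{sec:proof-deterministic} and~\ref{sec:proof-concentration}. The remaining sections apply them.

\subsection{Proving the deterministic bound}
\label{sec:proof-deterministic}

For any $g\in\mch$, taking $h=f_N^\lambda-g$ in \eqref{eq:normal-emp} gives
\begin{equation}\label{eq:energy}
\|h\|_N^2+\lambda\|h\|_\mch^2=\langle\eps,h\rangle_N+\langle f^\ast-g,h\rangle_N-\lambda\langle g,h\rangle_\mch.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:deterministic}]
Write $\mcA,\mcB$ for $\mcA(\lambda),\mcB(\lambda)$, and take $g=f^\lambda$. By \eqref{eq:normal-pop}, we have $\lambda\langle g,h\rangle_\mch=\langle f^\ast-g,h\rangle_\nu$. By \eqref{eq:cs}, the right side of \eqref{eq:energy} is therefore at most $(\rho+\delta\sqrt\mcB)\|h\|_\mch$, and the left side is at least $\|h\|_\nu^2+(\lambda-\delta)\|h\|_\mch^2$. Since $\delta\le\lambda/2$,
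\[
\|h\|_\nu^2\le(\rho+\delta\sqrt\mcB)\|h\|_\mch-\frac\lambda2\|h\|_\mch^2\le\frac{(\rho+\delta\sqrt\mcB)^2}{2\lambda}\le\frac{\rho^2+\delta^2\mcB}{\lambda}.
\]
The first inequality in \eqref{eq:deterministic} follows from $\Erel[f_N^\lambda]\le2\mcA+2\|h\|_\nu^2$.

For the second, test \eqref{eq:normal-pop} against $f^\ast-f^\lambda$ to get
\[
0\le\mcA=\lambda\langle f^\ast,f^\ast-f^\lambda\rangle_\mch-\lambda\mcB\le\lambda\sqrt\mcB\,(R-\sqrt\mcB).
\]
Hence $\mcB\le R^2$ and $\mcA\le\lambda R^2/4$, so $2\mcA$ and $2\delta^2\mcB/\lambda$ are each at most $\lambda R^2/2$.
\end{proof}

\subsection{Proving the exponential inequality}
\label{sec:proof-concentration}

\begin{proof}[Proof of Lemma~\ref{lem:exponential}]
We may assume $q<\infty$. Let $V(x)\coloneqq\sqrt{1+\theta^2\|x\|^2}$. Fix $x$ and put $D\coloneqq V(x+Z)-V(x)$. As $V(x)$ is the norm of the pair $(1,\theta x)$, the triangle inequality gives $|D|\le U$. Since $Z$ is centered, $\E(V(x)+D)^2=V(x)^2+\E U^2$. Expanding the square and using $V(x)\ge1$ and $D^2\le U^2$, we find
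\begin{equation}\label{eq:drift}
\E D=\frac{\E[U^2-D^2]}{2V(x)}\le\frac12\,\E[U^2-D^2].
\end{equation}
Moreover,
\[
e^D\one_{U\le u}\le1+D+\frac{D^2}2+\chi(U)\one_{U\le u}.
\]
For $U\le u$ this says that $\chi(D)\le\chi(U)$, and for $U>u$ it says that $1+D+D^2/2\ge0$. By \eqref{eq:drift}, the right side has mean at most $1+q$. Thus, for every $x$,
\[
\E\big[e^{V(x+Z)}\one_{\theta\|Z\|\le u}\big]\le e^q\,e^{V(x)}.
\]
Let $G$ be the event that $\theta\|Z_i\|\le u$ for all $i$. Integrating out $Z_N,\dots,Z_1$ in turn yields $\E[e^{V(S_N)}\one_G]\le e^{Nq+1}$. The claim follows from Markov's inequality, since $\theta\|S_N\|\le V(S_N)$ and $\Prob(G^c)\le N\Prob(U>u)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:concentration}]
(i) Take $u=\infty$, $t=\ell$ and $1/\theta=L+\sigma/(\sqrt2\,s)$. Then
\[
q=\sum_{j\ge2}\frac{\E U^j}{j!}\le\frac{\theta^2\sigma^2}{2(1-\theta L)}.
\]
Outside an event of probability at most $e^{1-\ell}\le\eta/2$, Lemma~\ref{lem:exponential} gives
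\[
\frac{\|S_N\|}N\le\frac{\sigma^2}{2(1/\theta-L)}+\frac{s^2}\theta=\sqrt2\,\sigma s+Ls^2.
\]

(ii) Take $u=\ell/m$, $t=\ell+1$ and $\theta=u/(N\beta r)$. By \eqref{eq:r}, we have $Nr^2\ge\ell$ and $N^{m-1}r^m\ge e^\ell$. Together with $\E\|Z\|^2\le\beta^2$, this gives
\[
N\E U^2\le\frac{u^2}{\ell}\le\frac\ell4,\qquad N\E U^m\le u^me^{-\ell},\qquad N\Prob(U>u)\le e^{-\ell}.
\]
Now $\chi(z)\le z^2/2$ for $0\le z\le1$, and $\chi(z)\le e^uz^m$ for $1\le z\le u$. Hence
\[
Nq\le N\E U^2+e^uN\E U^m\le\frac\ell4+u^me^{u-\ell}\le\frac\ell4+1,
\]
where we used $u^m\le(e^{u/2})^m=e^{\ell/2}$ and $u\le\ell/2$. As $\ell\ge\log6$, it follows that $Nq+t\le3\ell$. By Lemma~\ref{lem:exponential}, $\|S_N\|/N\le3\ell/(N\theta)=3m\beta r$ outside an event of probability at most $2e^{-\ell}=\eta/3$.
\end{proof}

\subsection{Deriving the finite-sample bounds}
\label{sec:proof-finite}

In each proof we apply Corollary~\ref{cor:concentration} once to $\zeta$ and once to $\xi$, with moments estimated by \eqref{eq:moments}. The two resulting bounds hold together with probability at least $1-\eta$.

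\begin{proof}[Proof of Theorem~\ref{thm:light}]
By Cauchy--Schwarz, $\E K^{j/2}\le\sqrt{j!}\,C^{j/2}$ and $(j/2)!=\int_0^\infty z^{j/2}e^{-z}\,\mathrm dz\le\sqrt{j!}$. Corollary~\ref{cor:concentration}(i) therefore applies to $\xi$ with $(\sigma,L)=(\sqrt C\,\Sigma,\sqrt C\,M)$. It applies to $\zeta$ with $(\sigma,L)=(\sqrt8\,C,2C)$. Since $s\le1$, we obtain
\[
\delta\le4Cs+2Cs^2\le6Cs,\qquad\rho^2\le Cs^2(\sqrt2\,\Sigma+Ms)^2\le3Cs^2v^2.
\]
The first bound in \eqref{eq:deterministic} gives (i). The second gives (ii), because $\lambda_N\ge12Cs$ and $2\rho^2/\lambda_N\le s\sqrt C\,vR$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
Corollary~\ref{cor:concentration}(ii), with $\beta=2a$ for $\zeta$ and $\beta=b$ for $\xi$, yields
\[
\delta\le6mar,\qquad\rho\le3mbr.
\]
The first bound in \eqref{eq:deterministic} gives (i). The condition on $N$ in (ii) is equivalent to $3/(\eta N^{m-1})\le s^m$, so it implies $r\le\sqrt2\,s$. Then $\lambda_N\ge2\delta$ and $2\rho^2\le36m^2b^2s^2$, and the second bound in \eqref{eq:deterministic} gives (ii).
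\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
We have $\E K^p\le\kappa^{p-1}\tau$ for $p\ge1$. Hence Corollary~\ref{cor:concentration}(i) applies to $\zeta$ with $(\sigma,L)=(2\sqrt{\kappa\tau},2\kappa)$ and to $\xi$ with $(\sigma,L)=(\Sigma\sqrt\tau,M\sqrt\kappa)$. The condition on $N$ reads $\kappa s^2\le\tau/308$, so
\[
\delta\le3\sqrt{\kappa\tau}\,s\le\frac{\lambda_N}2,\qquad
\rho^2\le\tau s^2\Big(\sqrt2\,\Sigma+\frac M{\sqrt{308}}\Big)^2\le3\tau s^2w^2\le3\ell\lambda_N^2R^2.
\]
By \eqref{eq:deterministic}, the excess risk is at most $(1+6\ell)\lambda_NR^2\le7\ell\lambda_NR^2$.
\end{proof}

\subsection{Proving consistency}
\label{sec:proof-consistency}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Fix $g\in\mch$, and write $\lambda=\lambda_N$ and $h=f_N^\lambda-g$. Double \eqref{eq:energy} and use $2\langle f^\ast-g,h\rangle_N\le\|f^\ast-g\|_N^2+\|h\|_N^2$ to get
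\[
\|h\|_N^2+2\lambda\|h\|_\mch^2\le\|f^\ast-g\|_N^2+2(\rho+\lambda\|g\|_\mch)\|h\|_\mch.
\]
On the event $\delta\le\lambda$, we have $\|h\|_\nu^2\le\|h\|_N^2+\lambda\|h\|_\mch^2$ by \eqref{eq:cs}. Completing the square then gives
\begin{equation}\label{eq:consistency}
\|h\|_\nu^2\le\|f^\ast-g\|_N^2+\frac{(\rho+\lambda\|g\|_\mch)^2}{\lambda}.
\end{equation}
By independence and Assumption~\ref{ass:basic}, $\E\delta^2=\E\|\zeta\|^2/N$ and $\E\rho^2=\E\|\xi\|^2/N$ are $O(1/N)$. Hence $\Prob(\delta>\lambda_N)\to0$, and the last term of \eqref{eq:consistency} tends to zero in probability. The other term on the right tends to $\|f^\ast-g\|_\nu^2$ by the law of large numbers. So, for every $c>0$,
\[
\Prob\big(\|f_N^{\lambda_N}-f^\ast\|_\nu>2\|f^\ast-g\|_\nu+c\big)\to0.
\]
Since $\|f^\ast-g\|_\nu$ can be made arbitrarily small, the theorem follows.
\end{proof}

\end{document}
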